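# Margins and Shrinkage without Weak Learnability

Claude

*Autonomous unpublished manuscript*

## Abstract

Telgarsky (2013) proved that boosting with steps scaled by a small constant $\nu$ approximately maximizes the margin on separable samples. This paper removes the separability assumption. Let $\bar\gamma$ be the best $l_1$ margin outside the hard core of a sample, among predictors that abstain on the core. All four of his step sizes attain at least $(1-\nu/2)\bar\gamma$ in the limit, with rates for the exponential and logistic losses, and the factor $1-\nu/2$ is optimal for every $\nu$. On a fixed nonseparable sample, every sufficiently small constant $\nu$ attains $\bar\gamma$ itself. The optimal line search requires a condition on the weak learners, and a $4\times4$ example shows that it can fail without one, however small $\nu$ is.

## 1. Introduction

Shrinkage multiplies every boosting step by a constant $\nu\in(0,1]$ (Friedman, 2001). The main theorem of Telgarsky (2013, Theorem 3.5) explains one of its effects. If the sample is separable with maximum margin $\gamma>0$, and $\nu$ is small enough in terms of $\epsilon$, then the margin eventually exceeds $\gamma-\epsilon$.

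A single point appearing with both labels makes that theorem inapplicable. In general a sample splits into a *hard core*, where a gain on one example forces a loss on another, and a remainder that can be separated without disturbing the core. Telgarsky (2013, Theorem 4.4) showed that the remainder receives some positive margin. He left open its value, whether it is maximal in any sense, and the rate at which it is reached.

The present paper extends the main theorem to this setting and answers those questions. The benchmark is the largest margin $\bar\gamma$ on the remainder achieved by a predictor that vanishes on the core. It equals $\gamma$ when the sample is separable.

- For every $\nu$, the limiting margin off the core lies between $(1-\nu/2)\bar\gamma$ and $\bar\gamma$ (Theorem 3.3).
- For every $\nu$, the factor $1-\nu/2$ is optimal, even with binary weak learners (Theorem 3.4). In particular, the worst-case factor for ordinary AdaBoost is exactly $1/2$.
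- Each nonseparable instance with a nonempty remainder has a threshold $\nu_0>0$ below which the margin converges to $\bar\gamma$ exactly. The rate is $O(1/\ln t)$, which cannot be improved, and no general position assumption is needed (Theorem 4.1).
- The original theorem allows the optimal line search only for binary weak learners. It becomes false if that restriction is deleted (Theorem 3.5).

### 1.1. Outline

Section 2 defines the losses, the step sizes, and $\bar\gamma$. Section 3 treats arbitrary shrinkage, beginning with the empirical risk, continuing with margins, and ending with two counterexamples. Section 4 gives exact margin maximization on nonseparable instances, and Section 5 lists open problems. The proofs are in the appendices.

### 1.2. Related Work

Under separability, AdaBoost attains at least half the maximum margin (Schapire et al., 1998; Rätsch & Warmuth, 2005), but can miss the maximum (Rudin et al., 2004). Small steps reduce the gap (Zhang & Yu, 2005; Telgarsky, 2013), and vanishing steps close it, for steepest descent in any norm (Gunasekar et al., 2018; Nacson et al., 2019). Faster rates and stochastic variants appear in Wang et al. (2023) and Li et al. (2026). All of these margin maximization results assume separability.

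The hard core decomposition used here comes from Mukherjee et al. (2011) and Telgarsky (2012), who used it to prove $O(1/t)$ rates for the risk.

The closest work on nonseparable data is by Ji & Telgarsky (2019). They show that *gradient descent* converges in direction to the Euclidean maximum margin predictor of the separable part, with squared error $O(\ln\ln t/\ln t)$. Their idea of tracking the logarithm of the excess risk, with the core controlled by strong convexity, is used in Theorem 3.3. For boosting that argument loses a factor $1-\nu/2$, and Theorem 3.4 shows that the loss is real. Theorem 4.1 therefore needs a different argument. Its ingredients include Hoffman's (1952) error bound and the relative entropy potential of Freund & Schapire (1999). Its conclusion parallels the bounded residual found by Soudry et al. (2018) for gradient descent on almost all separable samples.

## 2. Algorithms and Notation

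An instance is a matrix $A\in[-1,1]^{m\times n}$ with $A_{ij}=-y_ih_j(x_i)$. It is *binary* if all its entries are $\pm1$. A weighting $\lambda\in\mathbb R^n$ gives example $i$ the unnormalized margin $-(A\lambda)_i$.

### 2.1. Loss Functions

The losses are those of the original theorem.

**Definition 2.1.** The class $\mathbb L_\infty$ consists of the twice continuously differentiable $\ell$ such that, for $k=0,1,2$, the derivative $\ell^{(k)}$ is positive and $\ell^{(k)}(z)e^{-z}\to1$ as $z\to-\infty$. Let $C_\ell(z)$ be the least $C\ge1$ with $C^{-1}\le\ell^{(k)}(x)e^{-x}\le C$ for all $x\le z$ and $k=0,1,2$.

The exponential loss $e^z$ and the logistic loss $\ln(1+e^z)$ will be called the *standard losses*. Both belong to $\mathbb L_\infty$ and satisfy $\ell''\le\ell'$. For both, $\ln\ell''$ is 1-Lipschitz and $C_\ell(z)=1+O(e^z)$ as $z\to-\infty$.

The empirical risk, without the immaterial factor $1/m$, is $R(\lambda):=\sum_i\ell((A\lambda)_i)$.

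### 2.2. Algorithm

Let $\mathcal V:=\{\pm e_1,\dots,\pm e_n\}$ and $\lambda_0:=0$. Round $t\ge0$ chooses any $v_t\in\mathcal V$ maximizing $-\nabla R(\lambda_t)^\top v$, and sets $\lambda_{t+1}:=\lambda_t+\alpha_tv_t$. Write
$$
z_t:=A\lambda_t,\qquad G_t:=\|\nabla R(\lambda_t)\|_\infty,\qquad W_t:=\sum_i\ell'(z_{t,i}),\qquad r_t:=G_t/W_t,
$$
$$
s_t:=\sum_{k<t}\alpha_k,\qquad \kappa_t:=C_\ell\big(\ell^{-1}(R(\lambda_t))\big),\qquad \varphi_t(\alpha):=R(\lambda_t+\alpha v_t).
$$
The four step sizes are as follows.

- **Quadratic upper bound.** $\alpha_t^Q:=\nu r_t/\kappa_t^4$.
- **Wolfe.** $\alpha_t^W$ is any $\alpha$ satisfying $\varphi_t'(\alpha)\ge-(1-\nu/4)G_t$ and
$$
\varphi_t(0)-\varphi_t(\alpha)\ge(1-\nu/2)\alpha G_t. \tag{2.1}
$$
- **AdaBoost.** $\alpha_t^A:=\nu\operatorname{artanh}r_t=\frac\nu2\ln\frac{1+r_t}{1-r_t}$.
- **Optimal.** $\alpha_t^O:=\nu\alpha_t^*$, where $\alpha_t^*$ minimizes $\varphi_t$.

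**Definition 2.2.** A *run* uses a loss $\ell\in\mathbb L_\infty$ and one of these rules, with all steps finite. For the AdaBoost rule, it is also required that $\ell''\le\ell'$.

### 2.3. The Hard Core

Every $A$ has a unique set of rows $H$, with complement $E$, that has the following two properties (Telgarsky, 2012; see also Telgarsky, 2013, Proposition 4.2).

1. Some $\hat\lambda$ satisfies $A_H\hat\lambda=0$ and $A_E\hat\lambda<0$.
2. Every nonzero vector in $V:=\operatorname{im}(A_H)$ has a positive entry.

Separability means $H=\emptyset$. If $E=\emptyset$ there is no margin to measure, so $E\ne\emptyset$ is assumed throughout. Define
$$
\mathcal M_E(\lambda):=\min_{i\in E}\frac{-(A\lambda)_i}{\|\lambda\|_1},\qquad
\bar\gamma:=\max\Big\{\min_{i\in E}-(A\lambda)_i\ :\ \|\lambda\|_1\le1,\ A_H\lambda=0\Big\},
$$
and let $\Lambda^*$ be the set of maximizers. Property 1 gives $\bar\gamma>0$, so all elements of $\Lambda^*$ have unit norm.

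By property 2, the strictly convex function $\sum_{i\in H}\ell(z_i)$ has compact sublevel sets in $V$, and hence a unique minimizer $\bar z\in V$. Thus $A_H^\top\ell'(\bar z)=0$, and property 1 gives $\inf R=\sum_{i\in H}\ell(\bar z_i)$. Finally, set
$$
f_t:=R(\lambda_t)-\inf R>0,\qquad y_t:=A_H\lambda_t-\bar z,\qquad U_t:=\sum_{i\in E}\ell'(z_{t,i}).
$$

**Definition 2.3.** Every run with $\alpha^Q$, $\alpha^W$ or $\alpha^A$ is *admissible*. A run with $\alpha^O$ is admissible if $A$ is binary, or if $H\neq\emptyset$ and $A_H$ has no zero column.

Positive constants $c,C,C_1,C_2$ depend only on $A$ and $\ell$, and $c,C$ may change from line to line. The symbols $O(\cdot)$ and $o(\cdot)$ and the word "eventually" may also depend on $\nu$ and the run.

## 3. The General Case

In this section $\nu\in(0,1]$ is arbitrary, and $H$ may or may not be empty.

### 3.1. Convergence of Empirical Risk

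The first lemma is a standard descent estimate, included to keep the paper self-contained.

**Lemma 3.1.** Every run satisfies $\alpha_t\ge c\nu r_t$ and $f_t-f_{t+1}\ge c\nu r_tG_t$. Moreover, $r_t\ge cG_t$ and $G_t\to0$.

The next lemma replaces the weak learning assumption. Its rates for $f_t$ are essentially known. What matters for margins is that the constant in the gradient bound is $\bar\gamma$.

**Lemma 3.2.** Every run satisfies $G_t\ge\bar\gamma U_t$, $\ y_t\to0$, $\ f_t\to0$, $\ s_t\to\infty$, and
$$
G_t\ge(1-\delta_t)\bar\gamma f_t,
$$
where $0\le\delta_t\to0$, with $\delta_t=O(f_t)$ for the standard losses. Furthermore $f_t=O(1/t)$, and $f_t$ decays geometrically if $H=\emptyset$.

### 3.2. Margin Maximization

**Theorem 3.3.** Every admissible run satisfies
$$
\Big(1-\frac\nu2\Big)\bar\gamma\ \le\ \liminf_{t\to\infty}\mathcal M_E(\lambda_t)\ \le\ \limsup_{t\to\infty}\mathcal M_E(\lambda_t)\ \le\ \bar\gamma .
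$$
For the standard losses,
$$
\mathcal M_E(\lambda_t)\ \ge\ \Big(1-\frac\nu2\Big)\bar\gamma-
\begin{cases}O(1/t)&\text{if }H=\emptyset,\\ O(1/\ln t)&\text{if }H\ne\emptyset.\end{cases}
$$

Taking $H=\emptyset$ recovers Theorem 3.5 of Telgarsky (2013), with rates for all four step sizes and with the AdaBoost step allowed for the logistic loss. In that separable case the rates for $\alpha^Q$ and $\alpha^W$ are essentially his, and the bound for $\alpha^A$ with $\ell=\exp$ can be read off from his appendix.

The upper bound uses only that the risk stays bounded while $\|\lambda_t\|_1\to\infty$. Thus no method that minimizes the risk can have a limiting margin above $\bar\gamma$.

### 3.3. Discussion

The constant in Theorem 3.3 cannot be improved.

**Theorem 3.4.** For every $\nu\in(0,1]$ and $\epsilon>0$ there is a binary matrix with $\bar\gamma=1$ on which every run with $\ell=\exp$ and step $\alpha^Q$, $\alpha^A$ or $\alpha^O$ satisfies
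$$
\mathcal M_E(\lambda_t)\le1-\nu/2+\epsilon\qquad\text{for all }t\ge1 .
$$
The runs with $\alpha^Q$ also satisfy the Wolfe conditions.

Like the example of Rudin et al. (2004), the construction traps the algorithm in an oscillation. Each step overshoots the optimum on the hard core. A mediocre weak learner that repairs this error then has a larger gradient than the maximum margin learners, and selecting it causes the next overshoot.

The condition on the optimal step cannot be dropped either.

**Theorem 3.5.** Let $\ell=\exp$ and
$$
A=-\frac1{100}\begin{pmatrix}6&0&5&2\\0&6&2&5\\-10&100&-10&100\\100&-10&100&-10\end{pmatrix}.
$$
This instance is separable with $\gamma=0.035$. For every $\nu\le1/110$, every run with $\alpha^O$ has $\limsup_t\mathcal M_E(\lambda_t)<0.99\,\gamma$.

Here the unshrunk steps grow without bound, so no constant factor keeps them small. Appending a zero row leaves the iterates unchanged and gives a nonseparable counterexample.

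## 4. The Nonseparable Case

The matrix in Theorem 3.4 depends on $\nu$. When the matrix is fixed first, the factor $1-\nu/2$ disappears below a positive threshold.

**Theorem 4.1.** Let $H\ne\emptyset$ and $\ell\in\mathbb L_\infty$. There is $\nu_0=\nu_0(A,\ell)>0$ such that every admissible run with $\nu\le\nu_0$ satisfies
$$
\operatorname{dist}\big(\lambda_t,\ \|\lambda_t\|_1\Lambda^*\big)=O(1)
\qquad\text{and}\qquad
|\mathcal M_E(\lambda_t)-\bar\gamma|=O(1/\ln t).
$$
If $A_H$ has no zero column, for instance if $A$ is binary, then also $\|\lambda_t\|_1=\bar\gamma^{-1}\ln t+O(1)$.

For a binary matrix with $\Lambda^*=\{\bar u\}$, this says that $\lambda_t=\bar\gamma^{-1}(\ln t)\,\bar u+O(1)$.

The proof rescales the iterates so that they move in the dual of the linear program defining $\bar\gamma$. The dual point has two parts. One is the distribution of weights on $E$, which changes slowly. The other is the error on the core divided by the loss off the core, which changes quickly. Both are shown to come within $O(\sqrt\nu)$ of the dual optimal set. A final potential then shows that the total step length spent on weak learners that are slack somewhere on this set is finite.

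The rate is optimal. Let $-A$ have rows $(1,-1,0)$, $(-1,1,0)$, $(0,0,1)$, $(0,0,1)$, $(0,0,-1)$ and $(1,1,0)$. The first five rows form the hard core, and $\bar\gamma=1$. By Lemma 3.2, $\lambda_{t,3}$ tends to the minimizer of $2\ell(-a)+\ell(a)$, which is nonzero. Hence, in the setting of Theorem 4.1,
$$
\mathcal M_E(\lambda_t)\le1-|\lambda_{t,3}|/\|\lambda_t\|_1=1-\Omega(1/\ln t).
$$

## 5. Discussion

By Theorem 3.4, the threshold $\nu_0$ must depend on the instance. The proof obtains it from polyhedral error bounds and gives no useful numerical value, so its size on typical data remains unknown. The constants in the rates also depend on the instance. Finally, when $\Lambda^*$ has more than one element, Theorem 4.1 does not decide whether $\lambda_t/\|\lambda_t\|_1$ converges to a single one.

## A. Deferred Material from Section 3

### A.1. Deferred Material from Section 3.1

Put $\chi_t(\alpha):=\cosh\alpha-r_t\sinh\alpha$. Since $e^{\alpha a}\le\cosh\alpha+a\sinh\alpha$ for $|a|\le1$,
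$$
\sum_i\ell'(z_{t,i})e^{\alpha(Av_t)_i}\le W_t\chi_t(\alpha). \tag{A.1}
$$
For $r_t<1$, the derivative of $-\ln\chi_t$ is $\tanh(\operatorname{artanh}r_t-\alpha)$, so $\ln\chi_t$ is 1-Lipschitz. By concavity of $\tanh$ on $[0,\infty)$, this derivative is at least $r_t(1-\alpha/\operatorname{artanh}r_t)$ on $[0,\operatorname{artanh}r_t]$. Integration gives
$$
-\ln\chi_t(\alpha_t^A)\ge(1-\nu/2)r_t\alpha_t^A. \tag{A.2}
$$
Testing the gradient against an element of $\Lambda^*$ gives $G_t\ge\bar\gamma U_t>0$.

**Proof of Lemma 3.1.** Let $I$ be the interval $\{\alpha\ge0:\varphi_t(\alpha)\le\varphi_t(0)\}$. For $\alpha\in I$, every argument of $\ell$ is at most $\ell^{-1}(R(\lambda_t))$, so
$$
\varphi_t''(\alpha)\le\kappa_t^2R(\lambda_t)\le\kappa_t^4W_t=:\beta .
$$
Thus $\varphi_t'(\alpha)\le-G_t+\beta\alpha$ on $I$, which implies $[0,G_t/\beta]\subseteq I$. There are three consequences.

- The step $\alpha_t^Q=\nu G_t/\beta$ satisfies (2.1).
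- A Wolfe step is positive, lies in $I$, and is at least $\nu G_t/(4\beta)$.
- The optimal step satisfies $\alpha_t^Q\le\alpha_t^O\le\alpha_t^*$, so $\varphi_t(\alpha_t^O)\le\varphi_t(\alpha_t^Q)$.

For the AdaBoost step, $\alpha_t^A\ge\nu r_t$. The condition $(\ln\ell')'\le1$ gives $\ell(z+a)\le\ell(z)+\ell'(z)(e^a-1)$ for all real $a$. By (A.1) and (A.2),
$$
f_t-f_{t+1}\ge W_t\big(1-e^{-(1-\nu/2)r_t\alpha_t^A}\big)\ge\nu r_tG_t/4 . \tag{A.3}
$$

All four rules therefore decrease the risk. Hence $\kappa_t\le\kappa_0$, and the first two claims hold with $c=1/(8\kappa_0^4)$. Also $W_t\le\kappa_0^2R(0)$, which gives $r_t\ge cG_t$ and then $\sum_tG_t^2<\infty$. ∎

**Proof of Lemma 3.2.** Since $U_t\le G_t/\bar\gamma\to0$, every $i\in E$ has $z_{t,i}\to-\infty$. Thus $s_t\ge\|\lambda_t\|_1\to\infty$.

The points $A_H\lambda_t$ stay in a compact convex sublevel set of the core risk, on which $\ell''$ is bounded above and away from zero. Write $y_t=A_H\mu$ with $\|\mu\|_1\le C\|y_t\|_2$. Then
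$$
c\|y_t\|_2^2\le\big(\ell'(A_H\lambda_t)-\ell'(\bar z)\big)^\top y_t=\ell'(A_H\lambda_t)^\top A_H\mu\le C(G_t+U_t)\|y_t\|_2 .
$$
Hence $\|y_t\|_2\le CG_t$, and the core contributes at most $CG_t^2$ to $f_t$. In particular $y_t\to0$ and $f_t\to0$.

Every $i\in E$ has $z_{t,i}\le\ell^{-1}(f_t)$. Setting $\epsilon_t:=C_\ell(\ell^{-1}(f_t))^2-1$ therefore gives
$$
f_t\le(1+\epsilon_t)U_t+CG_t^2\le(1+\epsilon_t)G_t/\bar\gamma+CG_t^2 .
$$
If $G_t\le\bar\gamma f_t$, the right side is at most $G_t/\bar\gamma+\epsilon_tf_t+Cf_t^2$. This proves the gradient bound with $\delta_t:=\epsilon_t+Cf_t$. If $G_t>\bar\gamma f_t$, the bound is trivial.

By Lemma 3.1, eventually $f_{t+1}\le f_t-c\nu f_t^2$, so $f_t=O(1/t)$. If $H=\emptyset$, then $r_t\ge\bar\gamma$, and eventually $f_{t+1}\le(1-c\nu)f_t$. ∎

### A.2. Deferred Material from Section 3.2

Upper bounds on the steps are needed both here and in Appendix B.

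**Lemma A.1.** Consider an admissible run with $H\ne\emptyset$. Eventually $\alpha_t\le C\nu G_t$, except possibly for Wolfe steps with $A_Hv_t=0$. If $\nu<\bar\gamma/3$, those steps eventually satisfy $\alpha_t\le3\nu/\bar\gamma$.

**Proof.** Since $W_t\to\sum_{i\in H}\ell'(\bar z_i)>0$, eventually $r_t\le CG_t$, and $G_t\to0$. This settles $\alpha^Q$ and $\alpha^A$.

For the other two rules, suppose $\varphi_t''\ge h>0$ on $[0,1]$. If $G_t<h$, then $\alpha_t^*\le G_t/h$. Also, any $\alpha\in(0,1]$ satisfying (2.1) has $\alpha\le\nu G_t/h$. The solutions of (2.1) form an interval containing $0$, so when $\nu G_t<h$ this bound holds for every solution.

If $A_Hv_t\ne0$, then because $y_t\to0$, eventually one can take $h=c$. This covers all admissible optimal steps and the Wolfe steps with $A_Hv_t\neq0$.

If $A_Hv_t=0$, Cauchy–Schwarz gives
$$
\sum_{i\in E}\ell'(z_{t,i})(Av_t)_i^2\ge G_t^2/U_t\ge\bar\gamma G_t .
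$$
Eventually $\ell''(z_{t,i}+a)\ge\ell'(z_{t,i})/3$ for all $i\in E$ and $|a|\le1$, so one can take $h=\bar\gamma G_t/3$. ∎

**Proof of Theorem 3.3.** For the upper bound, choose bounded $\mu_t$ with $A_H\mu_t=A_H\lambda_t$. Applying the definition of $\bar\gamma$ to $\lambda_t-\mu_t$ gives
$$
\mathcal M_E(\lambda_t)\le\bar\gamma+O(1/\|\lambda_t\|_1). \tag{A.4}
$$

The lower bounds will follow from the inequality
$$
\ln(f_t/f_{t+1})\ge(1-\nu/2)\bar\gamma\alpha_t-\xi_t, \tag{A.5}
$$
where $0\le\xi_t=o(\alpha_t)$, and $\sum_t\xi_t<\infty$ for the standard losses. It suffices to prove this for large $t$.

*Case 1: $H\neq\emptyset$, or the step is $\alpha^Q$ or $\alpha^W$.* The first claim is that
$$
f_t-f_{t+1}\ge(1-\nu/2-\delta_t')\alpha_tG_t, \tag{A.6}
$$
where $0\le\delta_t'\to0$, and $\delta'_t=O(G_t)$ for the standard losses. For $\alpha^Q$ and $\alpha^W$, this is (2.1). For $\alpha^A$, it follows from (A.3), the inequality $1-e^{-a}\ge a(1-a)$, and $r_t\alpha_t=O(G_t^2)$.

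For $\alpha^O$, Lemma A.1 gives $\alpha_t^*=O(G_t)$. The function $\ln\ell''$ is uniformly continuous on $(-\infty,\ell^{-1}(R(0))]$, because $\ln\ell''(z)-z\to0$ as $z\to-\infty$. Let $\omega$ be its modulus of continuity. Since $\int_0^{\alpha_t^*}\varphi_t''=G_t$,
$$
\max_{[0,\alpha_t^*]}\varphi_t''\le e^{\omega(\alpha_t^*)}\min_{[0,\alpha_t^*]}\varphi_t''\le e^{\omega(\alpha_t^*)}G_t/\alpha_t^* .
$$
Taylor's theorem now gives (A.6) with $\delta_t'=e^{\omega(\alpha_t^*)}-1$.

Summing (A.6) shows that
$$
\sum_t\alpha_tG_t<\infty. \tag{A.7}
$$
Since $\ln(f_t/f_{t+1})\ge(f_t-f_{t+1})/f_t$, Lemma 3.2 and (A.6) give (A.5) with $\xi_t=(\delta_t+\delta_t')\alpha_t$. For the standard losses $\delta_t=O(f_t)=O(G_t)$, so $\xi_t$ is summable by (A.7).

*Case 2: $H=\emptyset$, and the step is $\alpha^A$ or $\alpha^O$.* Here $f_t=R(\lambda_t)$ and $r_t\ge\bar\gamma$. Descent and (A.1) give
$$
f_{t+1}\le\kappa_t^2W_t\chi_t(\alpha_t)\le\kappa_t^4f_t\chi_t(\alpha_t).
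$$
For $\alpha^O$ the matrix is binary, so $\varphi_t'(\alpha_t^*)=0$ reads
$$
\sum_{(Av_t)_i=1}\ell'(z_{t,i}+\alpha_t^*)=\sum_{(Av_t)_i=-1}\ell'(z_{t,i}-\alpha_t^*).
$$
Each $\ell'(z_{t,i}\pm\alpha_t^*)$ appearing here is within a factor $\kappa_t^2$ of $\ell'(z_{t,i})e^{\pm\alpha_t^*}$. Hence $e^{2\alpha_t^*}$ is within a factor $\kappa_t^4$ of $(1+r_t)/(1-r_t)$. This gives $|\alpha_t^O-\alpha_t^A|\le2\ln\kappa_t$, as also shown by Telgarsky (2013).

For either rule, (A.2) and the Lipschitz property of $\ln\chi_t$ now give (A.5) with $\xi_t=8\ln\kappa_t$. This tends to zero, while $\alpha_t\ge c\nu\bar\gamma$. For the standard losses it is $O(f_t)$, which is summable.

*Conclusion.* Put $b_t:=\ln(1/f_t)$. Every $i\in E$ has $e^{z_{t,i}}\le\kappa_0f_t$, so eventually
$$
\mathcal M_E(\lambda_t)\ge(b_t-\ln\kappa_0)/s_t .
$$
Summing (A.5) gives $(1-\nu/2)\bar\gamma s_t\le b_t+o(s_t)$, which proves the asymptotic claim. For the standard losses the error $o(s_t)$ is $O(1)$, so $\mathcal M_E(\lambda_t)\ge(1-\nu/2)\bar\gamma-O(1/b_t)$. By Lemma 3.2, $b_t\ge\ln t-O(1)$ always, and $b_t=\Omega(t)$ when $H=\emptyset$. ∎

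### A.3. Deferred Material from Section 3.3

**Proof of Theorem 3.4.** Choose a rational $b$ with $1-\nu/2<b<\min\{1,1-\nu/2+\epsilon\}$, and put
$$
a^*:=\frac{\nu b}{2-\nu},\qquad\delta:=\frac{a^*+b-1}2 .
$$
Then $a^*+b=b/(1-\nu/2)>1$, so $0<\delta<1/2$. Choose integers $k,q\ge1$ and $h\ge0$ with $b=1-2q/k$ and $|2h/k-a^*|\le\delta$. Let $N$ be a large integer. In this proof, $O(1/N)$ is uniform in $t$.

*The matrix.* There are $k$ easy rows. The core rows have types $(\sigma,\tau)\in\{\pm1\}^2$, with $N+h$ copies of each type having $\sigma=1$ and $N$ copies of each type having $\sigma=-1$. The columns of $-A$ are listed below, where $\zeta$ ranges over $\{\pm1\}$ and $S$ over the $q$-element sets of easy rows.

| Column | Core row $(\sigma,\tau)$ | Easy row $i$ |
|---|---|---|
| good column $\zeta$ | $\zeta\tau$ | $+1$ |
| poor column $(\zeta,S)$ | $\zeta\sigma$ | $-1$ if $i\in S$, otherwise $+1$ |

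The negative of a core row is a core row. The average of the two good columns is $0$ on core rows and $1$ on easy rows. So the core rows form $H$, and $\bar\gamma=1$.

*The invariant.* Suppose that only poor columns, with positive sign, have been chosen before round $t$. Then the margin of a core row of type $(\sigma,\tau)$ is $\sigma\theta_t$ for some scalar $\theta_t$, and the core risk is $\rho(\theta_t)$, where
$$
\rho(\theta):=2(N+h)e^{-\theta}+2Ne^{\theta},\qquad\rho''=\rho\ge4N .
$$
The easy margins $u_i:=-z_{t,i}$ have mean $bs_t\ge0$. Put $a_t:=|\rho'(\theta_t)|/U_t$.

For $N$ large, the supposition above will be proved by induction on $t$, together with
$$
|a_t-a^*|\le\delta,\qquad\max_{i,j\in E}|u_i-u_j|\le10k/N .
$$
These hold at $t=0$, where $a_0=2h/k$. Assume they hold at $t$, and that $N\ge10k$. Then $u_i\ge-1$, so $U_t\le ek$, and $e^{-u_i}=(1+O(1/N))U_t/k$.

Along a good column, with either sign, the core terms cancel in $\tau$, so the risk decreases at rate at most $U_t$. Along the poor column $(\zeta,S)$ it decreases at rate
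$$
-\zeta\rho'(\theta_t)+U_t-2\sum_{i\in S}e^{-u_i}=-\zeta\rho'(\theta_t)+U_t\big(b+O(1/N)\big).
$$
Along a negated poor column the rate is therefore below $|\rho'(\theta_t)|$. Since $a_t+b\ge1+\delta$, the algorithm selects a poor column with positive sign. This column has $\zeta\rho'(\theta_t)=-|\rho'(\theta_t)|$, and its set $S$ consists of $q$ easy rows with the largest margins. Moreover,
$$
G_t=U_t\big(a_t+b+O(1/N)\big)\le3ek .
$$

Here $\kappa_t=1$, $\alpha_t^O=\alpha_t^A$, and $r_t=G_t/(\rho(\theta_t)+U_t)$. All three rules thus satisfy
$$
\alpha_t=\big(1+O(1/N)\big)\frac{\nu G_t}{\rho(\theta_t)}\le\frac{5k}N .
$$
The step lowers the $q$ largest easy margins by $\alpha_t$ and raises the others by $\alpha_t$. Their new spread is at most the larger of the old spread and $2\alpha_t$, hence at most $10k/N$.

Next, $U_{t+1}=(1+O(1/N))U_t$, and $\rho''=\rho$ gives
$$
\zeta\rho'(\theta_t+\zeta\alpha_t)=-|\rho'(\theta_t)|+\big(1+O(1/N)\big)\nu G_t .
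$$
Hence $a_{t+1}=|\nu b-(1-\nu)a_t|+O(1/N)$. The map $a\mapsto|\nu b-(1-\nu)a|$ fixes $a^*$ and is $(1-\nu)$-Lipschitz. So $|a_{t+1}-a^*|\le(1-\nu)\delta+O(1/N)\le\delta$, which completes the induction.

*The margin.* It follows that $\|\lambda_t\|_1=s_t$, while the least easy margin is at most the mean $bs_t$. Thus $\mathcal M_E(\lambda_t)\le b$.

Finally, $\alpha_t^Q=\nu r_t$ satisfies (2.1) by the proof of Lemma 3.1. Here $\varphi_t=W_t\chi_t$, so $\varphi_t'(\nu r_t)\ge(\nu-\cosh\nu)G_t\ge-(1-\nu/4)G_t$, which is the other Wolfe condition. ∎

**Proof of Theorem 3.5.** The weighting $(0,0,\frac12,\frac12)$ has margin $0.035$, and averaging the first two rows shows that this is optimal. Every column has entries of both signs, so $\alpha_t^*$ exists, and $s_t\to\infty$ by Lemma 3.2. Write $u=-A\lambda_t$, and let $w$ be the probability vector proportional to $(e^{-u_i})_i$.

In $-A$, columns 1 and 2 have an entrywise positive sum, as do columns 3 and 4. A negated column is therefore always worse than its partner. Thus $\lambda_t\ge0$ and $\|\lambda_t\|_1=s_t$.

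*The steps are of order $\nu s_t$.* The selected column of $-A$ has an entry $-0.1$, and $\varphi_t(\alpha_t^*)\le4$. Hence $\alpha_t^*\le10(s_t+\ln4)$. For large $t$, all $k\le t$ therefore satisfy
$$
\alpha_k\le11\nu s_t\le s_t/10 .
$$

Let $P=\lambda_{t,1}+\lambda_{t,3}$ and $Q=\lambda_{t,2}+\lambda_{t,4}$. If $P>2Q$, then $u_1>u_2$ and $u_4>u_3$. In that case column 2 is preferred to column 1, and column 4 to column 3. So $P-2Q$ never exceeds the largest earlier step, and by symmetry neither does $Q-2P$. For large $t$ this gives $P,Q\ge0.3s_t$, and hence
$$
u_3,u_4\ge0.23s_t,\qquad u_1,u_2\le0.06s_t,\qquad w_3+w_4\to0 .
$$
The only negative entry of the selected column is in row 3 or 4, and the column has an entry in $[0.05,0.06]$ in row 1 or 2. So $\varphi_t'(\alpha_t^*)=0$ implies
$$
0.1\,e^{-0.23s_t+0.1\alpha_t^*}\ge0.05\,e^{-0.06s_t-0.06\alpha_t^*},
$$
that is, $0.16\alpha_t^*\ge0.17s_t-\ln2$. Eventually, then, $\nu s_t\le\alpha_t\le11\nu s_t$.

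*Columns 1 and 2 keep a constant share.* Suppose column 3 is selected at a late round. Comparison with column 1 gives $w_1\le2w_2$, and comparison with column 4 gives $w_1\ge w_2-o(1)$. Since $w_1+w_2\to1$, it follows that $|u_1-u_2|\le\ln2$. The same holds when column 4 is selected.

Either selection changes $u_1-u_2$ by $0.03\alpha_t$ in absolute value, which tends to infinity. The next round must therefore select column 1 or 2, with a step $\alpha_{t+1}\ge\nu s_t\ge\alpha_t/11$. Allowing for the early rounds and one final unmatched step,
$$
\lambda_{t,3}+\lambda_{t,4}\le11(\lambda_{t,1}+\lambda_{t,2})+s_t/10+O(1).
$$
Thus $\lambda_{t,1}+\lambda_{t,2}\ge0.075s_t-O(1)$, and
$$
\mathcal M_E(\lambda_t)\le\frac{u_1+u_2}{2s_t}=0.035-0.005\,\frac{\lambda_{t,1}+\lambda_{t,2}}{s_t}\le0.034625+o(1).
$$
The constant $0.034625$ is below $0.99\gamma=0.03465$. ∎

## B. Deferred Material from Section 4

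Throughout this appendix, $H\ne\emptyset$ and the run is admissible. The parameter $\nu$ is assumed to lie below finitely many positive thresholds, each depending only on $A$ and $\ell$. Their minimum is $\nu_0$.

The following theorem of Hoffman (1952) is used repeatedly. For every matrix $B$ there is a constant $C_B$ such that, whenever $\{x:Bx\le b\}$ is nonempty, the distance from any $x$ to this set is at most $C_B\|(Bx-b)_+\|_\infty$. The constant does not depend on $b$.

### B.1. The Dual Problem

Equip $V$ with the inner product $\langle x,x'\rangle:=\sum_{i\in H}\ell''(\bar z_i)x_ix_i'$ and its norm $|\cdot|$. Let $\Delta_E$ be the probability simplex on $E$. Pairs $p=(w,x)$ carry the norm $\|p\|:=\|w\|_1+|x|$. For $p\in\Delta_E\times V$, define
$$
\pi(p,v):=-w^\top A_Ev-\langle x,A_Hv\rangle,\qquad F(p):=\max_{v\in\mathcal V}\pi(p,v).
$$
Linear programming duality gives $\min F=\bar\gamma$, with $x$ acting as the multiplier of the constraint $A_H\lambda=0$.

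The map $x\mapsto\max_v\langle x,A_Hv\rangle$ is a norm on $V$. Together with $F\ge\bar\gamma$, this gives
$$
c(1+|x|)\le F(w,x)\le C(1+|x|). \tag{B.1}
$$
So the set $P^*$ of minimizers of $F$ is a compact polytope.

**Lemma B.1.** There is $\delta_0=\delta_0(A,\ell)>0$ with the following property. If $0<\delta\le\delta_0$, $w>0$ and $F(w,x)\le\bar\gamma+\delta$, then some $p^*=(w^*,x^*)\in P^*$ satisfies
$$
\|(w,x)-p^*\|\le C\delta\qquad\text{and}\qquad\mathrm{KL}(w^*\|w)\le C\delta .
$$

**Proof.** For $I\subseteq E$, let $P_I^*$ be the set of points of $P^*$ whose weights vanish on $I$. If $P_I^*$ is empty, then by (B.1) the function $\max\{F(w,x)-\bar\gamma,\ \max_{i\in I}w_i\}$ has a positive minimum on $\Delta_E\times V$. Take $\delta_0$ below all of these finitely many minima.

Given $(w,x)$, let $I:=\{i:w_i\le\delta\}$. Then $P_I^*\ne\emptyset$, and Hoffman's bound gives $p^*\in P_I^*$ within distance $C\delta$. Splitting the sum between $I$ and its complement,
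$$
\mathrm{KL}(w^*\|w)\le\sum_i\frac{(w_i^*-w_i)^2}{w_i}\le m\delta+\frac{(C\delta)^2}\delta .\qquad∎
$$

### B.2. The Rescaled Iterates

Define
$$
Z_t:=\sum_{i\in E}e^{z_{t,i}},\qquad w_{t,i}:=e^{z_{t,i}}/Z_t,\qquad x_t:=y_t/Z_t,\qquad p_t:=(w_t,x_t),\qquad\eta_t:=\alpha_t/Z_t .
$$
By Lemma 3.2, $Z_t\to0$ and $y_t\to0$. Hence
$$
\ell'(z_{t,i})=(1+o(1))Z_tw_{t,i}\quad(i\in E),\qquad
\ell'(z_{t,i})=\ell'(\bar z_i)+(\ell''(\bar z_i)+o(1))Z_tx_{t,i}\quad(i\in H).
$$
Since $A_H^\top\ell'(\bar z)=0$, every $v\in\mathcal V$ satisfies
$$
-\nabla R(\lambda_t)^\top v=Z_t\big(\pi(p_t,v)+o(1+|x_t|)\big).
$$
By (B.1) and the choice of $v_t$,
$$
G_t=(1+o(1))Z_tF(p_t),\qquad\pi(p_t,v_t)=(1-o(1))F(p_t). \tag{B.2}
$$

Lemmas 3.1 and A.1 show that eventually $\alpha_t\le C\nu\le1$ in every round. In rounds with $A_Hv_t\neq0$, they give in addition
$$
\alpha_t=o(1),\qquad c\nu(1+|x_t|)\le\eta_t\le C\nu(1+|x_t|). \tag{B.3}
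$$
For large $t$, the updates satisfy
$$
\Big|\ln\frac{Z_{t+1}}{Z_t}\Big|\le\alpha_t,\qquad\|w_{t+1}-w_t\|_1\le C\alpha_t,\qquad x_{t+1}=\frac{Z_t}{Z_{t+1}}(x_t+\eta_tA_Hv_t). \tag{B.4}
$$

Let $\Phi(w):=\min_{x\in V}F(w,x)$, which is 1-Lipschitz for the $l_1$ norm. The first task is to show that $x_t$ nearly attains this minimum at $w_t$.

**Lemma B.2.** Eventually
$$
|x_t|\le C,\qquad F(p_t)\le\Phi(w_t)+C\sqrt\nu,\qquad\eta_t|A_Hv_t|\le C\nu,\qquad\|p_{t+1}-p_t\|\le C\nu .
$$

**Proof.** Let $X(w):=\{x\in V:F(w,x)\le\Phi(w)\}$. These sets are nonempty, and uniformly bounded by (B.1). They are polyhedra with a common constraint matrix, so Hoffman's bound gives
$$
\operatorname{dist}(x,X(w))\le C\big(F(w,x)-\Phi(w)\big). \tag{B.5}
$$
In particular, every point of $X(w')$ is within $C\|w-w'\|_1$ of $X(w)$.

Let $d_t:=\operatorname{dist}(x_t,X(w_t))$, attained at $x'$. The quantities $1+d_t$ and $1+|x_t|$ agree up to constant factors. By (B.2) and (B.5),
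$$
\langle x_t-x',A_Hv_t\rangle=\pi((w_t,x'),v_t)-\pi(p_t,v_t)\le-cd_t+o(1+d_t). \tag{B.6}
$$

Suppose first that $A_Hv_t=0$. The left side of (B.6) vanishes, so $d_t=o(1)$. Then (B.4) and $\alpha_t\le C\nu$ give $d_{t+1}\le C\nu$ for large $t$.

Suppose instead that $A_Hv_t\ne0$. By (B.3) and (B.4),
$$
d_{t+1}\le|x_t+\eta_tA_Hv_t-x'|+o(1+d_t).
$$
Squaring and using (B.3) and (B.6) gives, for large $t$,
$$
d_{t+1}^2\le d_t^2-c\nu d_t(1+d_t)+C\nu^2(1+d_t)^2 .
$$

For small $\nu$, both cases yield $d_{t+1}^2\le(1-c\nu)d_t^2+C\nu^2$. So eventually $d_t\le C\sqrt\nu$, which proves the first two claims. The other two follow from (B.3) and (B.4). ∎

To control $w_t$, define for $p=(w,x)\in\Delta_E\times V$
$$
B_t(p):=\mathrm{KL}(w\|w_t)+\frac{Z_t}2|x-x_t|^2,\qquad
J_t(p):=\sum_{i\in E}w_i(z_{t,i}-\ln w_i)+\langle x,y_t\rangle-\frac{Z_t}2|x|^2 .
$$
Expanding the definitions gives two identities:
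$$
B_t(p)+J_t(p)=\ln Z_t+\frac{|y_t|^2}{2Z_t}, \tag{B.7}
$$
$$
J_{t+1}(p)-J_t(p)=-\alpha_t\pi(p,v_t)-\frac{Z_{t+1}-Z_t}2|x|^2. \tag{B.8}
$$

**Lemma B.3.** Eventually $K_t:=\min_{p\in P^*}B_t(p)\le C\nu$ and $\operatorname{dist}(p_t,P^*)\le C\sqrt\nu$.

**Proof.** Hoeffding's lemma gives
$$
\ln Z_{t+1}-\ln Z_t\le\alpha_tw_t^\top A_Ev_t+\alpha_t^2/2 .
$$
By (B.4) and the bound on $|x_{t+1}|$, eventually $|Z_{t+1}-Z_t|\le C\alpha_tZ_t$ and
$$
\frac{|y_{t+1}|^2}{2Z_{t+1}}-\frac{|y_t|^2}{2Z_t}\le\alpha_t\langle x_t,A_Hv_t\rangle+\frac{\alpha_t\eta_t}2|A_Hv_t|^2+C\alpha_tZ_t .
$$
Since $Z_t\to0$, Lemma B.2 and (B.2) show that the right side of (B.7) eventually increases by at most $\alpha_t(-F(p_t)+C\nu)$ per round.

Points $p\in P^*$ are bounded and satisfy $\pi(p,v_t)\le\bar\gamma$. So (B.8) gives, for large $t$,
$$
K_{t+1}\le K_t-\alpha_t(g_t-C_1\nu),\qquad g_t:=F(p_t)-\bar\gamma\ge0 .
$$
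There are two possibilities in each such round.

- If $g_t\le2C_1\nu$, then Lemma B.1 gives $K_t\le C_2\nu$, and so $K_{t+1}\le(C_1+C_2)\nu$.
- Otherwise $K_{t+1}\le K_t-C_1\nu\alpha_t$.

Since $K_t\ge0$ and $\sum_t\alpha_t=\infty$, the first possibility must occur. From then on, $K_t\le(C_1+C_2)\nu$.

Pinsker's inequality now gives $\Phi(w_t)\le\bar\gamma+C\sqrt\nu$. By Lemma B.2, $g_t\le C\sqrt\nu$, and Lemma B.1 gives the bound on the distance. ∎

### B.3. Proof of Theorem 4.1

Define
$$
T:=\{v\in\mathcal V:\pi(p,v)=\bar\gamma\text{ for all }p\in P^*\},\qquad
\mathcal A:=\{p\in\Delta_E\times V:\pi(p,v)=\bar\gamma\text{ for all }v\in T\}.
$$
Then $P^*\subseteq\mathcal A$. Each $v\notin T$ has $\pi(p,v)<\bar\gamma$ at some $p\in P^*$. Averaging these points gives $p^\circ\in P^*$ and $\sigma=\sigma(A,\ell)>0$ such that
$$
\pi(p^\circ,v)\le\bar\gamma-\sigma\qquad\text{for all }v\notin T .
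$$
Consider the potential and the step length spent outside $T$,
$$
\Psi_t:=\max_{p\in\mathcal A}J_t(p),\qquad N_t:=\sum_{k<t,\ v_k\notin T}\alpha_k .
$$

*The maximizer is close to $p_t$.* By (B.7), the maximum is attained at the minimizer $\hat p_t=(\hat w_t,\hat x_t)$ of $B_t$ on $\mathcal A$, which exists because $B_t$ is continuous and coercive. Eventually $B_t(\hat p_t)\le K_t\le C\nu$, so $\|\hat w_t-w_t\|_1\le C\sqrt\nu$.

The point $\hat x_t$ is the projection of $x_t$ onto the nonempty affine subspace $\{x:(\hat w_t,x)\in\mathcal A\}$. The equations defining this subspace have a fixed matrix. The point $x_t$ violates them by at most $C\sqrt\nu$, because $(\hat w_t,x_t)$ is within $C\sqrt\nu$ of $P^*$ by Lemma B.3. Hoffman's bound gives $|\hat x_t-x_t|\le C\sqrt\nu$.

With Lemma B.2, it follows that eventually $|\hat x_t|\le C$ and $\|\hat p_{t+1}-p_t\|\le C\sqrt\nu$. By (B.2), for small $\nu$ and large $t$,
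$$
\pi(\hat p_{t+1},v_t)\ge\bar\gamma-C\sqrt\nu\ge\bar\gamma-\sigma/2 .
$$
When $v_t\in T$, the left side equals $\bar\gamma$ exactly, by the definition of $\mathcal A$.

*Two bounds on the potential.* By (B.8), eventually
$$
\Psi_{t+1}-\Psi_t\le J_{t+1}(\hat p_{t+1})-J_t(\hat p_{t+1})\le-\alpha_t\pi(\hat p_{t+1},v_t)+C\alpha_tZ_t .
$$
The last terms are summable, since $Z_t=O(G_t)$ by (B.2) and $\sum_t\alpha_tG_t<\infty$ by (A.7). Therefore
$$
\Psi_t\le-\bar\gamma s_t+\frac\sigma2N_t+O(1).
$$
On the other hand, summing (B.8) at $p^\circ$ gives
$$
\Psi_t\ge J_t(p^\circ)\ge-\bar\gamma s_t+\sigma N_t-O(1).
$$
Together these force $N_t=O(1)$ and $\Psi_t=-\bar\gamma s_t+O(1)$. Evaluating (B.7) at $\hat p_t$ yields
$$
\ln Z_t=\Psi_t+B_t(\hat p_t)-\frac{Z_t}2|x_t|^2=-\bar\gamma s_t+O(1). \tag{B.9}
$$

*Conclusion.* By (B.9), every $i\in E$ has $-z_{t,i}\ge-\ln Z_t\ge\bar\gamma s_t-O(1)$. Also $\|\lambda_t\|_1\le s_t$ and $A_H\lambda_t=O(1)$. So $\lambda_t/s_t$ violates the linear constraints defining $\Lambda^*$ by $O(1/s_t)$, and Hoffman's bound gives $\operatorname{dist}(\lambda_t,s_t\Lambda^*)=O(1)$. Elements of $\Lambda^*$ have unit norm, so $\|\lambda_t\|_1=s_t-O(1)$, and the first claim follows.

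The same margin bound and (A.4) give $|\mathcal M_E(\lambda_t)-\bar\gamma|=O(1/s_t)$. Since $Z_t\le\kappa_0f_t=O(1/t)$, equation (B.9) gives $s_t\ge\bar\gamma^{-1}\ln t-O(1)$. This proves the second claim.

Finally, suppose that $A_H$ has no zero column. By (B.3), Lemma B.2 and (B.9), $\alpha_t=O(Z_t)=O(e^{-\bar\gamma s_t})$. Hence $e^{\bar\gamma s_{t+1}}-e^{\bar\gamma s_t}=O(1)$, so $s_t\le\bar\gamma^{-1}\ln t+O(1)$, which proves the last claim. ∎
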